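# Entropy rates on infinite rooted trees under vanishing perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the forward transition probabilities of a process suffer a relative error of at most $\delta_n\to0$ at time $n$. We ask how fast the errors must decay for the entropy rate to be preserved. A non-increasing sequence is harmless for all stationary ergodic sources on finite alphabets if and only if $\sum\delta_n^2<\infty$. For irreducible countable Markov chains with a fixed initial state, bounded local entropies and a finite return time moment of order $r\ge1$, the errors $c/\sqrt n$ are always harmless if and only if $c\le\sqrt{2r}$. Monotonicity is essential in the first result. Errors $c/\sqrt j$ made only at the times $j^2$ are harmless for all stationary ergodic sources on finite alphabets when $c<1$, but not when $c>2$.

## 1. Introduction

In [6], Hirschler and Woess, extending work of Böcherer and Amjad [3], compare the entropy rates of two probability measures $\mathbb P$ and $\mathbb Q$ on the boundary of a rooted tree. Their last application models a simulation that improves with time. In step $n$, the correct transition rule $q$ is replaced by
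$$p(\cdot|x)=(1-\delta_n)\,q(\cdot|x)+\delta_n\,q'(\cdot|x),\qquad \delta_n\to0. \tag{1.1}$$
Under tightness and boundedness conditions, they show that the entropy rate is unchanged however slowly $\delta_n$ decays, provided that the local entropies of $\mathbb Q$ are asymptotically constant on the tree. This hypothesis makes it irrelevant where the errors lead. In general it does matter, since a wrong letter becomes part of the past on which all later letters are conditioned.

In this note we drop the hypothesis and ask *how fast the simulation has to learn*. All edges have length 1, and we mostly take $q'\le2q$, which amounts to a relative error of at most $\delta_n$. Call the errors *harmless* if every such perturbation preserves the entropy rate. We obtain three answers.

1. A non-increasing error sequence is harmless for all stationary ergodic sources on finite alphabets exactly when it is square summable (Theorem 3.1). Sufficiency follows at once from the extension of Kakutani's theorem by Kabanov, Liptser and Shiryaev [8]. The new part is necessity.
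2. Irreducible Markov chains with a fixed initial state, bounded local entropies and a finite $r$-th return time moment, $r\ge1$, tolerate more. The errors $c/\sqrt n$ are harmless for all of them exactly when $c\le\sqrt{2r}$ (Theorem 4.1).
3. The timing of the errors matters. By the first result, the errors $c/\sqrt j$ can do harm when made at the consecutive times $j$. For $c<1$, the same errors made at the times $j^2$ are harmless for every stationary ergodic source on a finite alphabet (Theorem 5.1).

Notation and basic tools are collected in §2. The three theorems are discussed in §§3–5, and §3 also treats independent random errors. The main proofs are in the Appendix.

We mention the closest earlier work. V'yugin [10] shows that the Shannon–McMillan–Breiman theorem can fail along an individual sequence whose randomness deficiency stays below any prescribed unbounded, non-decreasing computable function. This restricts the accumulated deviation, whereas (1.1) restricts each step.

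Per-step bounds do arise for $g$-measures: two measures with the same positive $g$-function have predictions which differ by at most the variations of $g$. Johansson and Öberg [7] prove uniqueness for square summable variations, and Berger, Hoffman and Sidoravicius [2] obtain non-uniqueness with variations in $\ell^{2+\varepsilon}$. Such examples cannot reach errors like $(n\log n)^{-1/2}$, because Berger, Conache, Johansson and Öberg [1] prove uniqueness whenever $\limsup\sqrt n\,\mathrm{var}_n\log g<2$. Theorem 3.1 therefore needs a different mechanism.

For Markov chains, [11] surveys perturbation bounds, which are typically linear in the one-step error. Menshikov and Volkov [9] determine recurrence thresholds for one-dimensional walks with time-dependent drift. Theorem 4.1 assumes no geometric structure.

## 2. Setting and basic tools

**A. Sources and their perturbations**

Logarithms are natural. Let $\mathbb Q$ be the law of a process $(X_n)_{n\ge1}$ on a finite or countable alphabet $\mathfrak S$, and write $X_a^b=X_a\cdots X_b$. For a word $x$ of length $|x|=n$, put $\mathbb Q(x)=\mathbb Q[X_1^n=x]$. The words with $\mathbb Q(x)>0$ form a rooted tree $T$, whose boundary $\partial T$ carries $\mathbb Q$.

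The forward transition probabilities are $q(s|x)=\mathbb Q(xs)/\mathbb Q(x)$, and the *local entropy* $\mathsf H_q(x)$ is the entropy of $q(\cdot|x)$. We use the same notation for a second measure $\mathbb P$ on $\partial T$. If $\mathbb P_n$ is the law of $X_1^n$ under $\mathbb P$, the entropy rate is
$$h(\mathbb P)=\lim_{n\to\infty}\frac{\mathsf H(\mathbb P_n)}n=\lim_{n\to\infty}\mathbb E_{\mathbb P}\Big(\frac1n\sum_{k=0}^{n-1}\mathsf H_p(X_1^k)\Big), \tag{2.1}$$
when the limit exists.

**(2.2) Definition.** An *error sequence* is a sequence $\delta=(\delta_n)_{n\ge1}$ in $[0,1/2]$ which tends to $0$. We call $\mathbb P$ a *$\delta$-perturbation* of $\mathbb Q$ if
$$|p(s|x)-q(s|x)|\le\delta_n\,q(s|x)\qquad\text{for all }s\in\mathfrak S\text{ and }x\in T\text{ with }|x|=n-1 .$$
The sequence is *harmless for* $\mathbb Q$ if for every $\delta$-perturbation, $h(\mathbb P)$ exists and equals $h(\mathbb Q)$.

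These perturbations are exactly the rules (1.1) with $q'\le 2q$. Sequences such as $c/\sqrt n$ are understood to be cut off at $1/2$. The letter $C$ denotes constants that may change from line to line.

**B. Likelihood ratios**

For a $\delta$-perturbation, put $Z_n=\mathbb P(X_1^n)/\mathbb Q(X_1^n)$ and $v_n=\delta_1^2+\dots+\delta_n^2$.

**(2.3) Lemma.** *We have $\log Z_n=A_n+N_n$, where $A_0=0$, $0\le A_n-A_{n-1}\le\delta_n^2/2+\delta_n^4$, and $(N_n)$ is a $\mathbb P$-martingale with $|N_n-N_{n-1}|\le3\delta_n$. If $v_n\to\infty$, then $N_n=o(v_n)$ $\mathbb P$-almost surely.*

*Proof.* Take the Doob decomposition. At $x=X_1^{n-1}$, write $p(s|x)=(1+g_s)q(s|x)$. Then
$$A_n-A_{n-1}=\sum_s q(s|x)(1+g_s)\log(1+g_s)\ge0 .$$
Since $g$ has $q$-mean zero and $|g|\le\delta_n$, convexity bounds this by its value when $g=\pm\delta_n$ with equal probabilities. That value lies between $\delta_n^2/2$ and $\delta_n^2/2+\delta_n^4$. The numbers $\log(1+g_s)$ lie in an interval of length at most $3\delta_n$. The last claim follows from $\sum\delta_n^2/(1+v_n)^2<\infty$, martingale convergence and Kronecker's lemma. ∎

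Let $\mathbb M$ and $\mathbb M'$ be probability measures on $\partial T$ with $\mathbb M'(x)>0$ for all $x\in T$. Put
$$\mathsf S(\mathbb M,\mathbb M')=\sum_{n\ge0}\sum_s\Big(\sqrt{\mathbb M(s|X_1^n)}-\sqrt{\mathbb M'(s|X_1^n)}\Big)^2 .$$
By [8], if $\mathsf S<\infty$ $\mathbb M$-almost surely, then $\mathbb M\ll\mathbb M'$. We need the following local form:
$$\text{the restriction of }\mathbb M\text{ to }[\mathsf S<\infty]\text{ is absolutely continuous with respect to }\mathbb M'. \tag{2.4}$$
To obtain it, apply the criterion to the measure which follows $\mathbb M$ until the next step would bring the sum above $L$, and follows $\mathbb M'$ from then on. This measure agrees with $\mathbb M$ on $[\mathsf S\le L]$. Now let $L\to\infty$.

**C. Information density**

Write $\iota=\lim_n-\frac1n\log\mathbb Q(X_1^n)$, where the limit exists. If $\mathbb Q$ is stationary and ergodic on a finite alphabet, the Shannon–McMillan–Breiman theorem says that $\iota=h(\mathbb Q)$ $\mathbb Q$-almost surely.

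**(2.5) Lemma.** *Let $\mathbb Q$ be stationary and ergodic on a finite alphabet.*

*(a) Let $\mathbb P$ be a probability measure on $\partial T$ with $\max_{|x|=n}\mathbb P(x)/\mathbb Q(x)\le e^{o(n)}$. If $\iota$ exists $\mathbb P$-almost surely, then $h(\mathbb P)=\mathbb E_{\mathbb P}(\iota)$.*

*(b) Suppose that a $\delta$-perturbation $\mathbb P^0$ gives positive mass to $[\iota<h(\mathbb Q)]$. Then there is a $\delta$-perturbation $\mathbb P$ under which $\iota\le h(\mathbb Q)$ almost surely, with strict inequality on a set of positive mass. Thus $h(\mathbb P)<h(\mathbb Q)$. The same holds with all these inequalities reversed.*

*Proof.* (a) The ratio $\mathbb Q(X_1^n)/\mathbb P(X_1^n)$ is a non-negative $\mathbb P$-supermartingale, hence almost surely bounded. Therefore $-\frac1n\log\mathbb P(X_1^n)\to\iota$. These variables exceed $\log|\mathfrak S|+t$ with probability at most $e^{-nt}$, so they are uniformly integrable.

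(b) Choose a compact set $\Omega\subset[\iota<h(\mathbb Q)]$ with $\mathbb P^0(\Omega)>0$. Let $\mathbb P$ use the rule $p^0$ at the prefixes of elements of $\Omega$, and $q$ at all other nodes. Then $\mathbb P(\Omega)=\mathbb P^0(\Omega)$. The complement of $\Omega$ is a countable union of cylinders, on each of which $\mathbb P$ is a multiple of $\mathbb Q$. There $\iota=h(\mathbb Q)$ almost surely. Finally, (a) applies because $\delta_n\to0$. ∎

## 3. The threshold for stationary sources

**(3.1) Theorem.** *Let $\delta$ be an error sequence.*

*(a) If $\sum\delta_n^2<\infty$, then $\delta$ is harmless for every stationary ergodic source on a finite alphabet.*

*(b) Let $\delta$ be non-increasing with $\sum\delta_n^2=\infty$. Then there are a stationary ergodic binary source $\mathbb Q$, with all $q(s|x)\in[1/4,3/4]$, and a $\delta$-perturbation $\mathbb P$ such that $h(\mathbb P)$ exists and $h(\mathbb P)<h(\mathbb Q)$. Moreover, $\iota\le h(\mathbb Q)$ $\mathbb P$-almost surely.*

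Making $\mathbb P$ singular with respect to $\mathbb Q$ is not enough for (b). For an i.i.d. source, for instance, every error sequence is harmless [6, §5]. We shall use the errors to steer the limiting frequency of ones into a Lebesgue null set $K$. The source will be built so that it can remain forever at a frequency in $K$.

**A. The construction**

Let $\delta$ be as in (b). We first distribute the errors over geometric scales. For $J\ge1$, put $a_J=\min\{1,\,4^J\delta_{16^{J+1}}\}$.

**(3.2) Lemma.** *There are $\varepsilon_j\in[0,1/2]$ with $\sum_{j\ge1}\varepsilon_j^2=\infty$, and $\rho_J\ge0$ with $\sum_J\rho_J^2<\infty$, such that*
$$e_J:=\sum_{j\ge1}2^{-|j-J|}\varepsilon_j\le o(1)\,a_J+\rho_J\qquad(J\to\infty).$$

In particular, $e_J\to0$. Consider the Riesz product
$$\nu(dt)=\prod_{j\ge1}\big(1+\varepsilon_j\cos(2\pi4^jt)\big)\,dt\qquad\text{on }[0,1],$$
defined as the weak limit of the partial products. By Zygmund's theorem [12, Ch. V, §7], it is a continuous probability measure, and it is singular because $\sum\varepsilon_j^2=\infty$. It charges every interval, since the first $J$ factors are positive and the product of the remaining ones is $4^{-J}$-periodic.

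Let $\mathbb B_t$ be the law of i.i.d. bits which equal 1 with probability $t$, and put $\mathbb M=\int\mathbb B_t\,\nu(dt)$. For a word $x$ of length $n$ with $k$ ones, let $y(x)=(k+1)/(n+2)$. This is Laplace's prediction, which belongs to the uniform prior. The singular prior $\nu$ predicts almost the same. This is in the spirit of Carleson's work [4] on singular measures that are nearly uniform at small scales.

**(3.3) Lemma.** *If $n$ is large, $16^J\le n<16^{J+1}$ and $1/4\le k/n\le3/4$, then $|\mathbb M(1|x)-y(x)|\le Ce_J/\sqrt n$.*

We now define the source. Let $\lambda$ be the uniform distribution on $I=[1/4,3/4]$, let $\mathsf H(t)$ be the binary entropy function, and put $\bar{\mathsf H}=\int\mathsf H\,d\lambda$. We have $\mathsf H<\bar{\mathsf H}$ on some interval $(1/4,t_0)$. Inside it, choose a compact Lebesgue null set $K$ with $\nu(K)>0$. Put
$$\gamma(t)=\exp\big(-1/\operatorname{dist}(t,K)\big),\qquad\bar\gamma=\int\gamma\,d\lambda,$$
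with $\gamma=0$ on $K$.

Fix $\kappa\in(0,1)$, and let $(\Theta_n)$ be the following Markov chain on $I$. From the state $t$, it is *renewed* with probability $\kappa\gamma(t)$, and the new state then has law $\gamma\lambda/\bar\gamma$. Otherwise it stays at $t$. The measure $\lambda$ is invariant, and we take it as the law of $\Theta_1$. Since $\gamma>0$ almost everywhere, an invariant set of positive measure carries the renewal law, which is equivalent to $\lambda$. Hence the chain is ergodic.

Given $(\Theta_n)$, let the $X_n$ be independent bits with means $\Theta_n$, and let $\mathbb Q$ be the law of $(X_n)$. This is a factor of the product of an ergodic process and an i.i.d. process, so it is stationary and ergodic. All its transition probabilities lie in $I$. Conditioning on $(\Theta_n)$ shows that $h(\mathbb Q)\ge\bar{\mathsf H}$.

**(3.4) Lemma.** *If $\kappa$ is small enough, then for every $\theta\in K$, $\mathbb B_\theta$-almost surely,*
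$$q(1|X_1^n)=y(X_1^n)+O(1/n)\qquad\text{and}\qquad\iota=\mathsf H(\theta).$$

The Appendix proves the three lemmas and deduces the theorem.

**B. Random errors**

As in [6, §5], we now replace $\delta_n$ in (1.1) by random variables $\boldsymbol\delta_n\in[0,1]$, so that $\mathbb P$ is a random measure. Here $q'$ may be any transition rule on $T$. Call $\mathbb Q$ *elliptic* if its non-zero transition probabilities are bounded below by some $\eta>0$.

**(3.5) Corollary.** *Let the $\boldsymbol\delta_n$ be independent, with non-increasing means $\bar\delta_n\to0$. The following are equivalent.*

*(i) For every elliptic stationary ergodic source on a finite alphabet and every $q'$, we have $h(\mathbb P)=h(\mathbb Q)$ almost surely.*

*(ii) $\sum\bar\delta_n^{\,2}<\infty$.*

*Proof.* By independence, the mean $\bar{\mathbb P}$ of the random measure $\mathbb P$ is given by (1.1) with the numbers $\bar\delta_n$. A set of full $\bar{\mathbb P}$-measure has full $\mathbb P$-measure almost surely. The strong law of large numbers gives, almost surely,
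$$\max_{|x|=n}\mathbb P(x)/\mathbb Q(x)\le\exp\Big(\sum_{k\le n}\boldsymbol\delta_k/\eta\Big)=e^{o(n)}.$$

Under (ii), $\mathsf S(\bar{\mathbb P},\mathbb Q)\le(2/\eta)\sum\bar\delta_n^{\,2}<\infty$. Thus $\bar{\mathbb P}\ll\mathbb Q$, and Lemma 2.5(a) gives (i).

If (ii) fails, apply Theorem 3.1(b) to $\delta_n=\min\{\bar\delta_n,1/2\}$. Choose $q'$ so that $\bar{\mathbb P}$ is the perturbation found there. Then $h(\mathbb P)=\mathbb E_{\mathbb P}(\iota)$ almost surely, and this random variable has mean $h(\bar{\mathbb P})<h(\mathbb Q)$. ∎

The last example of [6] takes $\boldsymbol\delta_n\in\{0,1\}$ with mean $n^{-\beta}$. When these errors are independent, (i) holds precisely for $\beta>1/2$.

## 4. Markov chains: the critical constant

In this section, $\mathbb Q$ is the law of an irreducible Markov chain on a countable set $\mathfrak S$, started at a fixed state $X_0=s_0$, with $\sup_x\mathsf H_q(x)<\infty$. Let $\tau$ be the first return time to $s_0$. If $\mathbb E_{\mathbb Q}(\tau)<\infty$, we write $\mu$ for the invariant distribution. The perturbations need not be Markovian.

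**(4.1) Theorem.** *Let $r\ge1$, and let $\delta$ be an error sequence.*

*(a) Suppose that $\mathbb E_{\mathbb Q}(\tau^r)<\infty$ and that $\delta_n\le\sqrt{2r/n}$ for all large $n$. Then $\delta$ is harmless for $\mathbb Q$. Moreover, for every $\delta$-perturbation $\mathbb P$ and every bounded $f:\mathfrak S\to\mathbb R$,*
$$\frac1n\sum_{k=0}^{n-1}f(X_k)\to\int f\,d\mu\qquad\mathbb P\text{-almost surely}.$$

*(b) Suppose that $\liminf v_n/\log n>2r$, as is the case for $\delta_n=c/\sqrt n$ with $c>\sqrt{2r}$. Then there are a chain as above with $\mathbb E_{\mathbb Q}(\tau^r)<\infty$ and a $\delta$-perturbation with $h(\mathbb P)>h(\mathbb Q)$.*

If only positive recurrence is assumed, the critical constant is thus $\sqrt2$, and the critical case is harmless. Part (a) is proved in the Appendix. Part (b) is proved by the next example, in which the chain runs a sequential likelihood ratio test on its own steps.

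**(4.2) Example.** Choose $r'$ with $2r<2r'<\liminf v_n/\log n$. For $u\in\{-1,1\}^n$, put
$$z(u)=\prod_{k\le n}(1+\delta_ku_k),\qquad\mathbb P^*(u)=2^{-n}z(u).$$
By Lemma 2.3 and its proof, $\log z(u_1^n)=(\frac12+o(1))v_n$ almost surely under the product measure $\mathbb P^*$.

Fix $b>0$. Call a word $u$ *alive* if $z(u_1^k)\ge b\,k^{r'}$ for all $1\le k\le|u|$. Call it *dead* if it is not alive but its predecessor is. For small $b$, the set $\Omega^*$ of infinite sequences all of whose prefixes are alive has mass $\alpha=\mathbb P^*(\Omega^*)>0$.

The states of the chain are the alive and the dead words, and $s_0$ is the empty word. From an alive word, the chain appends a fair random sign. From a dead word, it returns to $s_0$ with probability $1/3$ and otherwise stays put.

Under fair signs $z$ has mean 1, so the chain survives its first $n$ steps with probability at most $n^{-r'}/b$. Hence $\mathbb E_{\mathbb Q}(\tau^r)<\infty$. Every state is reachable from $s_0$, so the chain is irreducible. The local entropy is $\log2$ at alive words and smaller at dead ones, whence $h(\mathbb Q)<\log2$.

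Let $\mathbb P$ draw the signs according to $\mathbb P^*$ until the first death, and make no errors afterwards. By (2.1) and the ergodic theorem,
$$h(\mathbb P)=\alpha\log2+(1-\alpha)h(\mathbb Q)>h(\mathbb Q).\qquad∎$$

## 5. Errors at sparse times

Square summability does not depend on when the errors occur, so one might expect monotonicity to be a mere convenience in Theorem 3.1(b). In fact, the statement is false without it.

**(5.1) Theorem.** *Let $c>0$. Put $\delta_{j^2}=c/\sqrt j$ for $j\ge1$, and $\delta_n=0$ if $n$ is not a square.*

*(a) If $c<1$, then $\delta$ is harmless for every stationary ergodic source on a finite alphabet, although $\sum\delta_n^2=\infty$.*

*(b) If $c>2$, then there is a stationary ergodic source on three letters for which $\delta$ is not harmless.*

We do not settle the range $1\le c\le2$.

Part (a) rests on the next proposition, in which $S$ denotes the shift. The idea is that a stationary source can give one isolated time a large influence on an almost shift-invariant quantity only if its conditional entropy drops near that time. The total of all such drops is at most $\log|\mathfrak S|$.

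**(5.2) Proposition.** *Let $\mathbb Q$ be stationary on a finite alphabet, and let $\mathbb P$ be a $\delta$-perturbation with $\delta$ as in Theorem 5.1(a). Let $F_N$ be functions of $X_1^N$ with values in $[0,1]$, such that $|F_N\circ S-F_N|\le\Lambda/N$ everywhere, for some constant $\Lambda$. If $\mathbb E_{\mathbb Q}(F_N)\to0$, then $\mathbb E_{\mathbb P}(F_N)\to0$.*

## 6. Appendix

We begin with the lemmas of §3.

**Proof of Lemma 3.2.** Monotonicity of $\delta$ gives $a_{J+1}\le4a_J$ and, by Cauchy condensation, $\sum a_J^2=\infty$. We can therefore split $\mathbb N$ into successive finite intervals $I_1,I_2,\dots$ such that
$$\varepsilon_j:=32^{-m}a_{j+m}\quad(j\in I_m)\qquad\text{satisfies}\qquad1\le\sum_{j\in I_m}\varepsilon_j^2\le2 .$$
Write $m(j)=m$ for $j\in I_m$.

If $|j-J|\le m=m(j)$, then $0\le j+m-J\le2m$. Thus $a_{j+m}\le16^ma_J$, and $\varepsilon_j\le2^{-m}a_J$. These $j$ contribute at most $a_J\sum_j2^{-|j-J|}2^{-m(j)}=o(1)\,a_J$ to $e_J$.

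Let $\rho_J$ be the contribution of the other $j$. Its part coming from $I_m$ is the convolution of $\varepsilon\mathbf 1_{I_m}$ with a kernel of total mass $2^{1-m}$. By Young's inequality, $\|\rho\|_2\le\sum_m\sqrt2\cdot2^{1-m}<\infty$. ∎

**Proof of Lemma 3.3.** The probability density $\beta(t)=(n+1)\binom nkt^k(1-t)^{n-k}$ on $[0,1]$ has mean $y=y(x)$. Put $z=z(t)=\sqrt n\,(t-y)$.

Write $\beta(t)=t(1-t)\beta_0(t)$, so that $\beta'(t)=(k-nt)\beta_0(t)$. Stirling's formula and Pinsker's inequality give
$$\beta_0(t)\le C\sqrt n\,\exp\Big(-2(n-2)\big(t-\tfrac{k-1}{n-2}\big)^2\Big).$$
Hence, for large $n$,
$$\beta(t)+n^{-1/2}|\beta'(t)|\le C\sqrt n\,e^{-z^2}. \tag{6.1}$$

Factor $\nu=U\cdot W$, where the function $U$ is the product over $j\le J$ and the probability measure $W$ is the Riesz product over $j>J$. We have $|U'/U|\le4\pi\sum_{j\le J}4^j\varepsilon_j\le4\pi e_J\sqrt n$. Since $e_J$ is bounded, $u=U/U(y)$ satisfies
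$$|u-1|\le Ce_J\,e^{C|z|},\qquad u+n^{-1/2}|u'|\le Ce^{C|z|}. \tag{6.2}$$

Next, let $V(t)=W([0,t])-t$, which vanishes at $0$ and $1$. Expand the product defining $W$ into cosines. The terms whose highest index is $j$ have frequencies at least $4^j/2$, and their coefficients sum to at most $\varepsilon_j2^{j-J}$. Integrating the partial products term by term and passing to the limit, we get
$$|V|\le\sum_{j>J}\varepsilon_j2^{j-J}4^{-j}\le4^{-J}e_J\le4e_J/\sqrt n. \tag{6.3}$$

For $i=0,1$, integration by parts and (6.1)–(6.3) yield
$$\int z^i\beta u\,dW-\int z^i\beta\,dt=\int z^i\beta\,(u-1)\,dt-\int(z^i\beta u)'\,V\,dt=O(e_J).$$
Since $\int\beta\,dt=1$ and $\int z\beta\,dt=0$,
$$\sqrt n\,\big(\mathbb M(1|x)-y\big)=\frac{\int z\beta u\,dW}{\int\beta u\,dW}=\frac{O(e_J)}{1+O(e_J)}.$$
The claim follows because $e_J\to0$. ∎

**Proof of Lemma 3.4.** Put $L(x)=\int\mathbb B_t(x)\,\lambda(dt)$ and $G(x)=\int\gamma(t)\mathbb B_t(x)\,\lambda(dt)$. For $|x|=n$, decompose $\mathbb Q(x)$ according to the renewal times.

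The paths without renewal contribute $\int(1-\kappa\gamma(t))^{n-1}\mathbb B_t(x)\,\lambda(dt)$, which lies between $L(x)-nG(x)$ and $L(x)$. Now suppose that the renewals cut $x$ into $j\ge2$ given pieces. The first piece contributes a factor of at most $\kappa G$, each middle piece at most $\kappa G/\bar\gamma$, and the last at most $G/\bar\gamma$, where $G$ is evaluated at the piece. Therefore
$$|\mathbb Q(x)-L(x)|\le nR(x),\qquad R(x)=\sum_{j\ge1}\Big(\frac\kappa{\bar\gamma}\Big)^{j-1}\sum_{x=x^{(1)}\cdots x^{(j)}}\ \prod_{i=1}^jG(x^{(i)}), \tag{6.4}$$
where the inner sum runs over factorisations into non-empty words.

Let $\theta\in K$. Let $A$ be the set of words of length $l$ whose frequency of ones is within $l^{-1/3}$ of $\theta$. By Hoeffding's inequality, $\mathbb B_\theta(A^c)\le2\exp(-2l^{1/3})$, and the same bound holds for $\mathbb B_t(A)$ when $|t-\theta|>2l^{-1/3}$. For all other $t$ we have $\gamma(t)\le\exp(-l^{1/3}/2)$. By Cauchy–Schwarz,
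$$\sum_{|x|=l}\sqrt{G(x)\mathbb B_\theta(x)}\le\sqrt{G(A)}+\sqrt{\mathbb B_\theta(A^c)}\le b_l:=4\exp(-l^{1/3}/4).$$

The square root is subadditive, $\mathbb B_\theta$ is a product measure, and $l_1+\dots+l_j\le\prod_i(2l_i)$. Hence
$$\mathbb E_{\mathbb B_\theta}\Bigg(\sum_{n\ge1}n^2\sqrt{\frac{R(X_1^n)}{\mathbb B_\theta(X_1^n)}}\Bigg)\le\sum_{j\ge1}\Big(\frac\kappa{\bar\gamma}\Big)^{(j-1)/2}\Big(\sum_{l\ge1}4l^2b_l\Big)^j .$$
The right hand side does not depend on $\theta$ and is finite for small $\kappa$. Thus $R(X_1^n)=o(n^{-4})\,\mathbb B_\theta(X_1^n)$ almost surely.

For $|t-\theta|\le1/(8n)$ we have $\mathbb B_t(x)\ge\mathbb B_\theta(x)/2$, so $L(x)\ge\mathbb B_\theta(x)/(8n)$. Now (6.4) gives $\mathbb Q(X_1^n)=(1+O(n^{-2}))L(X_1^n)$.

Let $k$ be the number of ones in $X_1^n$. Then $k/n$ tends to $\theta$, an interior point of $I$. By Chebyshev's inequality, the density $\beta$ of the preceding proof has mass $1-O(1/n)$ on $I$. Consequently
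$$\mathbb Q(X_1^n)=2\,\frac{k!\,(n-k)!}{(n+1)!}\,\big(1+O(1/n)\big).$$
Stirling's formula gives $\iota=\mathsf H(\theta)$. Taking quotients of successive terms shows that $q(X_{n+1}|X_1^n)$ differs from Laplace's probability for that letter by $O(1/n)$. As there are only two letters, the first claim follows. ∎

**Proof of Theorem 3.1.** (a) We have $\mathsf S(\mathbb P,\mathbb Q)\le\sum\delta_n^2<\infty$. Thus $\mathbb P\ll\mathbb Q$, and Lemma 2.5(a) applies.

(b) Take $\mathbb Q$ as in §3.A, with $\kappa$ as in Lemma 3.4. For $|x|=n$, let $p^0(1|x)$ be the point of
$$\big[\,q(1|x)-\delta_{n+1}/4,\ q(1|x)+\delta_{n+1}/4\,\big]$$
nearest to $\mathbb M(1|x)$. This defines a $\delta$-perturbation $\mathbb P^0$ with transition probabilities in $[1/8,7/8]$.

Let $\theta\in K$, and let $J=J(n)$ satisfy $16^J\le n<16^{J+1}$. Then $a_J/\sqrt n\le\delta_{16^{J+1}}\le\delta_{n+1}$. By Lemmas 3.2–3.4, $\mathbb B_\theta$-almost surely,
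$$\big|\mathbb M(1|X_1^n)-q(1|X_1^n)\big|\le o(1)\,\delta_{n+1}+C\rho_J/\sqrt n+O(1/n).$$
The first term is eventually below $\delta_{n+1}/4$. Hence, for large $n$,
$$\big|\mathbb M(1|X_1^n)-p^0(1|X_1^n)\big|\le C\rho_J/\sqrt n+O(1/n).$$
The right hand side is square summable, because $\sum_{n\ge16}\rho_{J(n)}^2/n\le15\sum_J\rho_J^2$. Since $p^0\ge1/8$, it follows that $\mathsf S(\mathbb M,\mathbb P^0)<\infty$. Also $\iota=\mathsf H(\theta)<\bar{\mathsf H}\le h(\mathbb Q)$.

Integrating over $\theta\in K$, we find
$$\mathbb M\big[\mathsf S(\mathbb M,\mathbb P^0)<\infty,\ \iota<h(\mathbb Q)\big]\ge\nu(K)>0 .$$
By (2.4), $\mathbb P^0[\iota<h(\mathbb Q)]>0$. Lemma 2.5(b) completes the proof. ∎

We turn to Markov chains. The standard martingale results used here can be found in [5].

**Proof of Theorem 4.1(a).** *Step 1. Under $\mathbb P$, the state $s_0$ is visited infinitely often.*

Fix $m\ge0$. Let $D=[X_m=s_0]$, let $\sigma$ be the time of the first visit to $s_0$ after $m$, and put $M_n=\mathbb E_{\mathbb Q}(\sigma^r\mathbf 1_D\mid X_1^n)$. Then $M_n/Z_n$ is a non-negative $\mathbb P$-martingale, so it converges almost surely. Moreover,
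$$\mathbb E_{\mathbb P}\big(M_n/Z_n;\ \sigma>n\big)=\mathbb E_{\mathbb Q}\big(\sigma^r\mathbf 1_D;\ \sigma>n\big)\to0 .$$
By Fatou's lemma, the limit vanishes almost surely on $D\cap[\sigma=\infty]$. On that event $M_n\ge n^r$ for $n\ge m$, whence $\log Z_n-r\log n\to+\infty$.

Lemma 2.3 gives $A_n\le r\log n+C$, so $N_n\to+\infty$ on the same event. But a martingale with bounded increments almost surely either converges to a finite limit or is unbounded in both directions. Thus $\mathbb P(D\cap[\sigma=\infty])=0$, and there is no last visit.

*Step 2. A tail bound for excursions.*

Let $0=\sigma_0<\sigma_1<\cdots$ be the times of the visits to $s_0$. Put $\tau_i=\sigma_i-\sigma_{i-1}$, and let $\mathcal G_i$ be the history up to time $\sigma_i$. We claim that
$$\mathbb P[\tau_i>t\mid\mathcal G_{i-1}]\le g(t):=C\,\mathbb E_{\mathbb Q}\big(\min\{1,\tau^2/t^2\}\big)\qquad\text{for }1\le t\le i. \tag{6.5}$$

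Condition on $\mathcal G_{i-1}$ throughout, and choose $c$ with $\delta_n\le c/\sqrt n$ for all $n$. Every step of the $i$-th excursion takes place at a time $\ge i$. The process $Y_k=Z_{\sigma_{i-1}+k}/Z_{\sigma_{i-1}}$ is a $\mathbb Q$-martingale with $Y_0=1$.

Let $\zeta$ be the minimum of $\tau_i$, $t$ and the first $k$ with $Y_k>2$. Up to time $\zeta$, the increments of $Y$ are bounded by $2c/\sqrt i$, and $Y_\zeta\le3$. Burkholder's inequality gives
$$\mathbb Q[Y_\zeta>2]\le\mathbb E_{\mathbb Q}\big((Y_\zeta-1)^4\big)\le C\,\mathbb E_{\mathbb Q}\bigg(\Big(\sum_{k\le\zeta}(Y_k-Y_{k-1})^2\Big)^2\bigg)\le\frac C{i^2}\,\mathbb E_{\mathbb Q}\big(\min\{\tau,t\}^2\big).$$
If $\tau_i>t$, then either $Y_\zeta>2$ or $Y_t\le2$. Changing the measure on these two events, we get
$$\mathbb P[\tau_i>t]\le3\,\mathbb Q[Y_\zeta>2]+2\,\mathbb Q[\tau>t].$$
Since $t\le i$, this proves (6.5). Setting $g(0)=1$, we have $\sum_{t\ge0}g(t)\le1+C\,\mathbb E_{\mathbb Q}(\tau)<\infty$.

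*Step 3. Averages.*

We may assume $0\le f\le1$. Put
$$\xi_i=\sum_{0\le t<\min\{\tau_i,i\}}f(X_{\sigma_{i-1}+t}).$$
By (6.5) and the Borel–Cantelli lemma, $\tau_i\le i$ eventually, so the truncation affects only finitely many excursions. Furthermore,
$$\sum_i\frac{\mathbb E_{\mathbb P}(\xi_i^2)}{i^2}\le\sum_i\frac1{i^2}\sum_{t<i}(2t+1)g(t)<\infty .$$
By the martingale strong law, the averages of $\xi_i-\mathbb E_{\mathbb P}(\xi_i|\mathcal G_{i-1})$ tend to $0$ almost surely.

For fixed $t$, the density $Y_t$ tends to 1 uniformly as $i\to\infty$. Dominated convergence, justified by (6.5), gives
$$\mathbb E_{\mathbb P}(\xi_i|\mathcal G_{i-1})\to\sum_{t\ge0}\mathbb E_{\mathbb Q}\big(f(X_t);\,\tau>t\big)=\mathbb E_{\mathbb Q}(\tau)\int f\,d\mu .$$
Thus $\frac1m\sum_{k<\sigma_m}f(X_k)$ has this same limit. The case $f=1$ gives $\sigma_m/m\to\mathbb E_{\mathbb Q}(\tau)$. Dividing, and using monotonicity of the sums between successive $\sigma_m$, we obtain the stated convergence of averages.

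Finally, for $|x|=n-1$, the entropy $\mathsf H_p(x)$ equals $-\sum_sp(s|x)\log q(s|x)$ minus the Kullback–Leibler divergence of $p(\cdot|x)$ from $q(\cdot|x)$. The proof of Lemma 2.3 bounds the latter, and so
$$|\mathsf H_p(x)-\mathsf H_q(x)|\le\delta_n\mathsf H_q(x)+\delta_n^2 .$$
This tends to $0$ uniformly. As $\mathsf H_q$ is a bounded function of the current state, (2.1) yields $h(\mathbb P)=h(\mathbb Q)$. ∎

It remains to treat sparse errors.

**Proof of Proposition 5.2.** By Lemma 2.3, $Z_{j^2-1}\le j^{c^2/2+o(1)}$ $\mathbb P$-almost surely. As $c<1$, the supremum of $Z_{j^2-1}/\sqrt j$ is almost surely finite.

Switch off all errors from time $j^2$ on, where $j$ is the first index with $Z_{j^2-1}>L\sqrt j$. The resulting measure tends to $\mathbb P$ in total variation as $L\to\infty$. So it suffices to prove the claim for this measure, with $L$ fixed, and we call it $\mathbb P$ again.

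Expectations $\mathbb E$ and $L^2$-norms $\|\cdot\|$ now refer to $\mathbb Q$. Write $F=F_N$ and $G_j=Z_{j^2}-Z_{j^2-1}$. Then $|G_j|\le L$ and $\mathbb E|G_j|\le j^{-1/2}$, so that $\|G_j\|^2\le Lj^{-1/2}$. Also,
$$\mathbb E_{\mathbb P}(F)=\mathbb E(F)+\sum_{j\le\sqrt N}\mathbb E(FG_j). \tag{6.6}$$

For a given $j$, put $n=j^2$, $k=k_j=\lceil j^{2/3}\rceil\le j$ and $\bar G_j=\frac1k\sum_{i=0}^{k-1}G_j\circ S^i$. By stationarity and the assumption on $F$,
$$\big|\mathbb E(FG_j)-\mathbb E(F\bar G_j)\big|\le\Lambda k_j/N. \tag{6.7}$$
Note that $\sum_{j\le\sqrt N}k_j/N=O(N^{-1/6})$.

The variable $G_j\circ S^i$ is a function of $X_{i+1}^{i+n}$ with conditional mean zero given $X_{i+1}^{i+n-1}$. Hence $\bar G_j$ is a function of $X_1^{n+k-1}$ with conditional mean zero given $X_k^{n-1}$. Therefore
$$|\mathbb E(F\bar G_j)|\le\alpha_j\|\bar G_j\|,\qquad\alpha_j=\big\|\mathbb E(F|X_1^{n+k-1})-\mathbb E(F|X_k^{n-1})\big\|. \tag{6.8}$$
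We estimate the sums of squares of both factors.

The function $w(m)=\|\mathbb E(F|X_1^m)\|^2$ is non-decreasing and bounded by $\mathbb E(F)$. By stationarity, $\|\mathbb E(F\circ S^{k-1}|X_k^{n-1})\|^2=w(n-k)$. Pythagoras' theorem then gives
$$\alpha_j^2\le w(n+k-1)-w(n-k)+2\Lambda k/N .$$
The intervals $[j^2-k_j,\,j^2+k_j-1]$ are disjoint, so
$$\sum_{j\le\sqrt N}\alpha_j^2\le\mathbb E(F)+O(N^{-1/6}). \tag{6.9}$$

Next, the conditional entropies $h_m=\mathsf H(X_m|X_1^{m-1})$ are non-increasing and lie in $[0,\log|\mathfrak S|]$. Put $\Gamma_i=\mathbb E(G_j\circ S^i\mid X_1^{i+n-1})$. Then $|\Gamma_i|$ is at most $L$ times the $\ell^1$-distance between the conditional laws of $X_{i+n}$ given $X_1^{i+n-1}$ and given $X_{i+1}^{i+n-1}$. By Pinsker's inequality and stationarity,
$$\|\Gamma_i\|^2\le2L^2(h_n-h_{n+i})\le2L^2\big(h_{j^2}-h_{(j+1)^2}\big).$$
The variables $G_j\circ S^i-\Gamma_i$, $0\le i<k$, are martingale differences. They are therefore orthogonal, and each has norm at most $\|G_j\|$. Consequently
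$$\|\bar G_j\|^2\le2Lj^{-7/6}+4L^2\big(h_{j^2}-h_{(j+1)^2}\big),$$
which is summable over $j$.

Combining this with (6.6)–(6.9) and Cauchy–Schwarz, we obtain
$$\mathbb E_{\mathbb P}(F)\le\mathbb E(F)+C\big(\mathbb E(F)+N^{-1/6}\big)^{1/2},$$
with $C$ independent of $N$. ∎

**Proof of Theorem 5.1.** (a) Join two words in $\mathfrak S^N$ if one arises from the other by deleting a letter at one end and adding a letter at the other. This graph has degrees at most $2|\mathfrak S|$.

Given $\varepsilon>0$, choose $\eta>0$ with $(2|\mathfrak S|+1)^\eta\le e^{\varepsilon/2}$. For $B\subset\mathfrak S^N$, let $B^+$ be its neighbourhood of radius $\eta N$, so that $|B^+|\le|B|e^{\varepsilon N/2}$. The function
$$F_N=\max\big\{0,\ 1-\operatorname{dist}(X_1^N,B)/(\eta N)\big\}$$
lies between the indicators of $B$ and $B^+$, and it satisfies $|F_N\circ S-F_N|\le1/(\eta N)$. Proposition 5.2, applied to $F_N$ and to $1-F_N$, shows that for any sequence of sets $B=B_N$,
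$$\mathbb Q(B^+)\to0\ \Rightarrow\ \mathbb P(B)\to0,\qquad\mathbb Q(B)\to1\ \Rightarrow\ \mathbb P(B^+)\to1. \tag{6.10}$$

Let $h=h(\mathbb Q)$. By the Shannon–McMillan–Breiman theorem, there are sets with $|B|\le e^{N(h+\varepsilon)}$ and $\mathbb Q(B)\to1$. Then $\mathbb P(B^+)\to1$, and so
$$\mathsf H(\mathbb P_N)\le\log|B^+|+o(N)\le N(h+2\varepsilon)+o(N).$$

For the lower bound, take $B=\{x\in\mathfrak S^N:\mathbb P(x)\ge e^{-N(h-\varepsilon)}\}$. Then $|B^+|\le e^{N(h-\varepsilon/2)}$, so $\mathbb Q(B^+)\to0$ by the same theorem. By (6.10), $\mathbb P(B)\to0$. This gives $\liminf\mathsf H(\mathbb P_N)/N\ge h-\varepsilon$. As $\varepsilon$ was arbitrary, $h(\mathbb P)=h$.

(b) Here $v_n/\log n\to c^2/2>2$, so Example 4.2 applies with $r=1$. In that example, replace the return probability $1/3$ by a smaller positive number, and start the chain from its invariant distribution $\mu$. Let $X_n$ be the sign appended in step $n$, and let $X_n=0$ if this step starts from a dead word.

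The law $\mathbb Q$ of $(X_n)$ is stationary and ergodic. If the return probability is small enough, then $\mathbb Q[X_1=0]$ is so close to 1 that $h(\mathbb Q)\le\mathsf H(X_1)<\log2$.

We have $q(1|x)=q(-1|x)\le1/2$ for every $x$. Hence $p^0(s|x)=(1+\delta_ns)\,q(s|x)$, for $|x|=n-1$, defines a $\delta$-perturbation. For an alive word $u$ of length $n$,
$$\mu(s_0)\,2^{-n}\le\mathbb Q(u)\le2^{-n},\qquad\mathbb P^0(u)=z(u)\,\mathbb Q(u)\ge\mu(s_0)\,\mathbb P^*(u).$$
Thus $\mathbb P^0(\Omega^*)\ge\mu(s_0)\alpha>0$, and $\iota=\log2>h(\mathbb Q)$ on $\Omega^*$. Lemma 2.5(b) provides a $\delta$-perturbation with $h(\mathbb P)>h(\mathbb Q)$. ∎
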